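# A Perimeter Threshold for Spectral Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the power spectra of many short signals depend on a few common factors, each spectrum can be estimated with help from the other signals. Andén and Singer do this by linear projection. We ask whether the data also determine the optimal estimator, the posterior mean. For Gaussian sources on an $N_1\times N_2$ window, we prove that this holds for all models with at most $r$ factors if and only if $r\le 2N_1+2N_2-4$, the number of boundary pixels. Up to this threshold, the distribution of the conditional autocovariance on the window is identifiable, and its posterior mean can be learned from $n$ signals at rate $n^{-1/2}$, up to logarithms. With one more factor, there are models for which no sample size suffices. In higher dimensions, the threshold is the perimeter of the smallest two-dimensional face.

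## I. Introduction

Noise in imaging experiments is often stationary within each image but different from one image to the next. In cryo-electron microscopy, for instance, each image has its own noise power spectrum, which is needed to whiten it. Estimators that treat one signal at a time, such as the multitaper method [2], are inaccurate when the signal is short.

Andén and Singer [1] pool the signals through the model
$$\mathbf X[i]=\sum_{l=1}^L a_l\mathbf Z_l[i],\qquad i\in\mathbb Z^d, \tag{1}$$
where the sources $\mathbf Z_l$ are independent stationary fields and the coefficients $a_l$ are random. From $n$ windows of side $N$, they estimate the covariance of the conditional power spectrum with entrywise error $O(n^{-1/2}+N^{-1/2})$. Its leading eigenvectors are the factors, and each multitaper estimate is projected onto their span. Random spectra have also been studied for replicated biomedical time series [3], [4].

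This projection uses only two moments of the random spectrum. The estimator with least mean squared error is the posterior mean, which depends on the whole distribution. In this work, we ask whether it can be learned from many windows of a fixed size, in the sense of empirical Bayes theory [5]. We take the sources to be Gaussian. We allow dependent coefficients, since a common cause such as the electron dose can act on all sources at once. The covariance estimate of [1] does not use their independence either.

For Gaussian observations with a random mean, the posterior mean can be learned at nearly parametric rates [6], [7]. With a random covariance, even identifiability is in question. Finite Gaussian mixtures are identifiable [8], but continuous ones need not be. The univariate location-scale case was recently analyzed in [9].

In our setting, a dimension count suggests failure once there are more factors than pixels. We show that the first failure occurs much earlier, just beyond the perimeter of the window. On a $32\times32$ window, every model with at most $124$ factors is identifiable, while some with $125$ are not.

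The threshold comes from an algebraic property of autocorrelations. Améndola and Pham [10] computed the dimension and degree of the variety they form, and its equations for the smallest windows. We find, for every rectangular window, the least number of linear forms in which one of its equations can be written. Equivalently, we find the least dimension of a locally linearly dependent space of symmetric multilevel Toeplitz matrices. Any locally linearly dependent space contains a nonzero matrix of rank less than the dimension of the space [11]. That alone does not help here, since Toeplitz matrices can have rank one. Our main step is a sharp lower bound on the rank of a polynomial family of dependencies.

Section II describes covariance matrices on a window, and Section III proves the algebraic threshold. Section IV derives the statistical results and shows that assuming independent coefficients restores identifiability for any number of sources. Section V gives examples.

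## II. Covariance on a Finite Window

Fix $2\le N_1\le\dots\le N_d$ and put $m_k=N_k-1$. The window $\Omega=\prod_k\{0,\dots,m_k\}$ has $D=\prod_kN_k$ points. For $d\ge2$, we define its perimeter as
$$B=2N_1+2N_2-4=2(m_1+m_2).$$
Let $\mathcal T$ be the space of real matrices $T[i,j]=R[i-j]$, indexed by $i,j\in\Omega$, with $R[-u]=R[u]$. We give it the Frobenius norm. It contains the covariance matrix on $\Omega$ of every stationary field.

### A. Polynomial Coordinates

Let $W$ and $U$ be the spaces of real polynomials of degree at most $m_k$ and $2m_k$, respectively, in each variable $s_k$. We identify $\mathbb R^\Omega$ with $W$ through the Cayley transform
$$x(s)=\sum_{i\in\Omega}x[i]\prod_k(1+s_k)^{i_k}(1-s_k)^{m_k-i_k}.$$
Write $f^*(s)=f(-s)$. The polynomials $b_u=\prod_k(1+s_k)^{m_k+u_k}(1-s_k)^{m_k-u_k}$ with $|u_k|\le m_k$ form a basis of $U$. They satisfy $b_u^*=b_{-u}$ and $xy^*=\sum_{i,j}x[i]y[j]b_{i-j}$.

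Setting $\ell_T(b_u)=R[u]$ therefore identifies $\mathcal T$ with the linear functionals on $U$ that are even, meaning $\ell(f^*)=\ell(f)$. Moreover,
$$y^\top Tx=\ell_T(xy^*).$$

Let $W_+$ and $W_-$ be the spans of the monomials in $W$ of even and odd total degree, and decompose $x=x_++x_-$. Since $\ell_T$ is even,
$$x_+^\top Tx_-=0,\qquad Tx=0\iff\ell_T(xW)=0\iff Tx^*=0. \tag{2}$$

Let $U_+\subset U$ be the space of even polynomials, and let $W_\pm^2\subset U_+$ be the span of the squares of elements of $W_\pm$. By polarization, $W_\pm^2$ contains all products of two elements of $W_\pm$. We call $s^u$ a *corner* monomial if every $u_k$ is $0$ or $2m_k$.

**Lemma 1.** *Every monomial in $U_+$ lies in $W_+^2$ or $W_-^2$, and those that are not corners lie in both. If a symmetric bilinear form $M$ on $U_+$ satisfies $M(xx^*,xx^*)=0$ for all $x\in W$, then $M=0$.*

*Proof.* Write $s^u=s^is^j$ with $i,j\in\Omega$. The two factors have the same parity. If $0<u_k<2m_k$, a factor $s_k$ can be moved from one of them to the other while staying in $W$. This changes both parities and proves the first claim.

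We have $xx^*=x_+^2-x_-^2$. Scaling $x_+$ and $x_-$ separately gives $M(x_+^2,x_-^2)=0$, so $M(W_+^2,W_-^2)=0$. Every even non-corner monomial is thus in the kernel of $M$.

The coefficient of a corner $s^{2c}$ in $xx^*$ is $\pm x_c^2$, where $x_c$ is the coefficient of $s^c$ in $x$. These squares are algebraically independent, so $M$ also vanishes on pairs of corners. ∎

### B. Free Subspaces

**Definition 1.** A subspace $V\subset\mathcal T$ is *free* if the map $T\mapsto Tx$ is injective on $V$ for some $x\in\mathbb R^\Omega$.

Spaces that are not free are called locally linearly dependent in [11]. Subspaces of free spaces are free, as are spaces of dimension at most one.

Given a basis $T_1,\dots,T_r$ of $V$, put
$$q(x)=(x^\top T_1x,\dots,x^\top T_rx).$$
These are $r$ linearly independent linear measurements of the autocorrelation of $x$. Their gradients are $2T_lx$. By the Jacobian criterion, $V$ is free if and only if $q_1,\dots,q_r$ are algebraically independent.

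For example, let $\mathcal C$ consist of the $T$ for which $\ell_T$ vanishes on all non-corner monomials. Its quadratic forms are spanned by the squares $x_c^2$, so $\mathcal C$ is free.

## III. The Perimeter Threshold

From a subspace that is not free, we construct a family of matrices $G(x)$ with $G(x)x=0$. We then bound their rank from above and below.

### A. Upper Bound on the Rank

Suppose that $V$ has dimension $r$ and is not free. Let $F$ be a nonzero polynomial of least degree with $F(q(x))\equiv0$, and put
$$G(x)=\sum_{l=1}^r\partial_lF(q(x))\,T_l. \tag{3}$$
The following lemma uses the symmetry (2) to gain two units over the general bound $r-1$ of [11].

**Lemma 2.** *The map $G$ is not identically zero. For all $x$, we have $G(x)x=0$ and $\operatorname{rank}G(x)\le r-3$.*

*Proof.* Some $\partial_lF$ is nonzero and has smaller degree than $F$, so $G\not\equiv0$. Differentiating $F(q(x))=0$ gives $G(x)x=0$. Differentiating again in a direction $y$ gives
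$$G(x)y=-(\partial_yG)(x)\,x\in Vx.$$
By (2), the symmetric matrix $G(x)$ annihilates $x_+$ and $x_-$, so its range is orthogonal to both. Since $x_\pm^\top Tx=x_\pm^\top Tx_\pm$, that range lies in $V_xx$, where
$$V_x=\{T\in V:\ x_+^\top Tx_+=x_-^\top Tx_-=0\}.$$

We claim that $q(x_+)$ and $q(x_-)$ are linearly independent for some $x$. If $q$ vanished on $W_+$ or on $W_-$, Lemma 1 would give $V\subset\mathcal C$, and $V$ would be free. So $q$ vanishes on neither. If the claim failed, $q(W_+)$ and $q(W_-)$ would then lie on one line, and so would every $q(x)=q(x_+)+q(x_-)$. This forces $r=1$, and $V$ would again be free.

For $x$ outside a proper algebraic set, we thus have $\dim V_x=r-2$ and $G(x)\neq0$. Since $G(x)\in V_x$ annihilates $x$, it follows that $\dim V_xx\le r-3$. The rank bound extends to all $x$ by continuity. ∎

### B. Lower Bound on the Rank

We now specialize $x$ to a product of univariate polynomials and reflect its roots one at a time. Root reflection is the classical ambiguity of spectral factorization; see [10]. Rank bounds of a similar kind, for Hankel forms whose kernels have no common zero, were obtained by other methods in [12].

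**Lemma 3.** *Let $d\ge2$, and let $G:W\to\mathcal T$ be a nonzero polynomial map with $G(x)x\equiv0$. Then $\rho=\max_x\operatorname{rank}G(x)$ is at least $B-2$.*

*Proof.* *Step 1: product signals.* Put
$$x_\alpha=\prod_{k=1}^d\prod_{i=1}^{m_k}(s_k+\alpha_{k,i}),\qquad \pi=\prod_{k=1}^d\prod_{i=1}^{m_k}(s_k^2-\alpha_{k,i}^2).$$
Expand $G(x_\alpha+ty)$ in powers of $t$, and let $t^jG_j(\alpha,y)$ be the first term that is not identically zero in $(\alpha,y)$. Fix $y$ so that $\Gamma(\alpha)=G_j(\alpha,y)$ is not identically zero. Dividing by $t^j$ and letting $t\to0$ gives
$$\Gamma(\alpha)x_\alpha=0,\qquad\operatorname{rank}\Gamma(\alpha)\le\rho.$$
For each $k$, the polynomial map $\Gamma$ is symmetric in $\alpha_{k,1},\dots,\alpha_{k,m_k}$.

*Step 2: finding two directions.* For $J\subset\{1,\dots,d\}$, signs $\epsilon\in\{\pm1\}^J$ and indices $(i_k)_{k\in J}$, consider
$$\ell_{\Gamma(\alpha)}\Big(\pi\Big/\prod_{k\in J}(s_k-\epsilon_k\alpha_{k,i_k})\Big). \tag{4}$$
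This is a polynomial in $\alpha$. By the symmetry of $\Gamma$, changing the indices $i_k$ only permutes its variables.

Fix $\alpha$ with distinct positive entries, outside the zero sets of $\Gamma$ and of all nonzero polynomials (4). Write $\ell=\ell_{\Gamma(\alpha)}$. Whether (4) vanishes now depends only on $(J,\epsilon)$. Call this pair *active* if it does not vanish.

By partial fractions in each variable, the arguments in (4) form a basis of $U$. Some pair is therefore active. Fix $J$ minimal under inclusion among active pairs, and let $\Theta\subset\{\pm1\}^J$ be the set of signs active for $J$.

Since $\ell$ is even, $\Theta=-\Theta$. If no sign is negative, the argument in (4) lies in $x_\alpha W$, on which $\ell$ vanishes. Hence $J\ne\emptyset$ and $(1,\dots,1)\notin\Theta$. The indicator of $\Theta$ is thus even and nonconstant. Such a function depends on at least two coordinates, which we call $k_1$ and $k_2$.

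*Step 3: removing a root.* Let $A=(A_k)_{k\in J}$, where $A_k\subset\{\alpha_{k,1},\dots,\alpha_{k,m_k}\}$. Let $W_A$ be the space of polynomials in $(s_k)_{k\in J}$ of degree at most $|A_k|$ in $s_k$. Define
$$\pi_A=\prod_{k\in J}\prod_{a\in A_k}(s_k^2-a^2),\qquad H_A(y,w)=\ell(yw\,\pi/\pi_A)\quad(y,w\in W_A).$$
Let $g$ be the product of the factors $s_k+\alpha_{k,i}$ of $x_\alpha$ that are not indexed by $A$. Then $\pi/\pi_A=\pm gg^*$. Up to sign, $H_A$ is thus the restriction of the form $\ell(yw)$ on $W\times W$ to $gW_A\times g^*W_A$. Hence $\operatorname{rank}H_A\le\rho$.

Suppose that all the sets in $A$ are nonempty. Let $k\in\{k_1,k_2\}$, and obtain $A'$ by deleting one element $a$ from $A_k$. We claim that
$$\operatorname{rank}H_{A'}\le\operatorname{rank}H_A-2. \tag{5}$$

Choose $\epsilon\notin\Theta$ such that changing its $k$th sign gives an element of $\Theta$. Since $\Theta=-\Theta$, we may assume $\epsilon_k=1$. Put
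$$z=\prod_{j\in J}\prod_{b\in A_j}(s_j+\epsilon_jb)\in W_A.$$
The space $zW_A/\pi_A$ is spanned by the fractions $1/\prod_{j\in J'}(s_j-\epsilon_jb_j)$ with $J'\subset J$ and $b_j\in A_j$. None corresponds to an active pair, because $J$ is minimal and $\epsilon\notin\Theta$. Thus $z\in\ker H_A$.

Let $Y_\pm=(s_k\pm a)W_{A'}$. The restriction of $H_A$ to $Y_-\times Y_+$ is $H_{A'}$. Reflect one root of $z$ to obtain
$$y=z\,\frac{s_k-a}{s_k+a}\in Y_-.$$
For $w\in W_{A'}$, we have
$$H_A\big(y,(s_k+a)w\big)=H_A\big(z,(s_k-a)w\big)=0,$$
so $H_A(y,Y_+)=0$. On the other hand, $yW_A/\pi_A$ contains
$$\frac1{(s_k+a)\prod_{j\in J\setminus\{k\}}(s_j-\epsilon_jb_j)}$$
for any $b_j\in A_j$. This fraction corresponds to an active pair, so $y\notin\ker H_A$.

The map $*$ preserves $H_A$ and exchanges $Y_+$ and $Y_-$. Hence $H_A(Y_-,y^*)=0$ and $y^*\notin\ker H_A$.

Restricting the first argument of $H_A$ to $Y_-$ now lowers the rank, because $y^*$ enters the right kernel. Restricting the second argument to $Y_+$ lowers it again, because $y$ enters the left kernel. This proves (5).

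*Step 4: counting.* Start with $|A_k|=m_k$ for all $k\in J$. Delete all but one element of $A_{k_1}$, and then all elements of $A_{k_2}$. Before each deletion all the sets are nonempty, so (5) gives
$$\rho\ge2(m_{k_1}+m_{k_2}-1)\ge B-2.\qquad∎$$

### C. The Exact Threshold

**Theorem 1.** *Let $d\ge2$. Every subspace of $\mathcal T$ of dimension at most $B$ is free. Some subspace of dimension $B+1$ is not free.*

*Proof.* If $V$ has dimension $r$ and is not free, Lemmas 2 and 3 give $B-2\le r-3$. This proves the first claim.

For the second, consider the monomials $s_1^{u_1}s_2^{u_2}\in U_+$ with $u_1\in\{0,2m_1\}$ or $u_2\le1$. There are $2(m_2+1)+(2m_1-1)=B+1$ of them. Extracting their coefficients defines $B+1$ linearly independent even functionals on $U$.

The values of these functionals at $xx^*$ involve only the coefficients of $s_1^{i_1}s_2^{i_2}$ in $x$ with $i_1\in\{0,m_1\}$ or $i_2\le1$. There are $2(m_2+1)+2(m_1-1)=B$ such coefficients. Any $B+1$ polynomials in $B$ variables are algebraically dependent. ∎

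## IV. Learning the Posterior Mean

### A. Problem Setup

Let the sources in (1) be zero-mean, Gaussian and independent of the coefficients. Let $S_l$ be their covariance matrices on $\Omega$. Given the coefficients, the restriction $X$ of $\mathbf X$ to $\Omega$ satisfies
$$X\mid T\sim N(0,T),\qquad T=\sum_l a_l^2S_l.$$
The entries of $T$ are the Fourier coefficients of the conditional power spectrum at all lags visible in the window. We take $T$ as the quantity to be estimated.

More generally, a *prior* is a probability law $\nu$ on the positive semidefinite matrices in $\mathcal T$, with finite second moment. Let $\bar T$ and $\Sigma$ be its mean and covariance operator. We call $V=\operatorname{range}\Sigma$ the *factor space* and $r=\dim V$ the *number of factors*. Then $T\in\bar T+V$ almost surely, and $r\le L$ in model (1).

Write $\delta_\nu(X)=\mathbb E[T\mid X]$. If $\widehat T$ is computed from $X$ and independent copies $X_1,\dots,X_n$, then
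$$\mathbb E\|\widehat T-T\|^2=\mathbb E\|\delta_\nu(X)-T\|^2+\mathbb E\|\widehat T-\delta_\nu(X)\|^2.$$
Approaching the optimal error thus amounts to learning $\delta_\nu$. We use the transforms
$$\phi_\nu(x)=\int e^{-x^\top Tx/2}\,d\nu(T),\qquad\mu_\nu(x)=\int Te^{-x^\top Tx/2}\,d\nu(T).$$
When $X$ has a density $p_\nu$, these are the Fourier transforms of $p_\nu$ and $\delta_\nu p_\nu$. They satisfy
$$\mu_\nu(x)\,x=-\nabla\phi_\nu(x). \tag{6}$$
The data therefore reveal how the matrix $\mu_\nu(x)$ acts on the single vector $x$. Freeness will let us recover the matrix from this action.

**Lemma 4.** *The first and second moments of $T$ are fixed linear functions of the second and fourth moments of $X$, respectively.*

*Proof.* We have $\mathbb E\,XX^\top=\bar T$. With $M(f,g)=\mathbb E\,\ell_T(f)\ell_T(g)$, we also have $\mathbb E\langle x,X\rangle^4=3M(xx^*,xx^*)$. By Lemma 1, the linear map from $M$ to this quartic form is injective. ∎

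### B. Identifiability

From now on, $\mathcal K\subset\mathcal T$ is a known compact set of positive definite matrices with nonempty interior.

**Theorem 2.**

*(a) If a prior $\nu$ has a free factor space, then no other prior, with any number of factors, gives the same law of $X$.*

*(b) Suppose that $V$ is not free. Let $\nu$ be a prior on $\mathcal K\cap(T_0+V)$ that dominates a positive multiple of Lebesgue measure on a neighborhood of $T_0$ in $T_0+V$. Then some prior $\nu'$ with the same support gives the same law of $X$, while $\mathbb E\|\delta_\nu(X)-\delta_{\nu'}(X)\|>0$.*

*Proof.* (a) By Lemma 4, a prior with the same law of $X$ has the same $\bar T$ and $V$. Under either prior, write $T=\bar T+\sum_lt_lT_l$. Then
$$\mathbb E\,e^{-\langle t,q(x)\rangle/2}=e^{x^\top\bar Tx/2}\phi_\nu(x).$$
Since $V$ is free, $q$ is a submersion at some point, and its image contains an open subset of $\mathbb R^r$. The two laws of $t$ have finite and equal Laplace transforms on a nonempty open set, so they coincide.

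(b) We apply a differential operator to a bump function, as is done with the heat operator for location-scale mixtures; see [9]. Write $T=T_0+\sum_lt_lT_l$, and take $F$ and $G$ as in (3). Let $g\ge0$ be a nonzero smooth function supported near $t=0$, and put $h=F(2\nabla)g$. Integration by parts gives
$$\int e^{-\langle t,y\rangle/2}h(t)\,dt=F(y)\Lambda(y),\qquad\Lambda(y)=\int e^{-\langle t,y\rangle/2}g(t)\,dt>0. \tag{7}$$
This vanishes at every $y=q(x)$, including $y=0$. For small $\eta>0$, the measure $\nu'=\nu+\eta h\,dt$ is therefore a prior with the same support, and $\phi_{\nu'}=\phi_\nu$.

Differentiating (7) at $y=q(x)$ yields
$$\mu_{\nu'}(x)-\mu_\nu(x)=-2\eta\,e^{-x^\top T_0x/2}\,\Lambda(q(x))\,G(x).$$
By Lemma 2, this is not identically zero. Hence $\delta_{\nu'}p_\nu\ne\delta_\nu p_\nu$. ∎

### C. A Minimum Distance Estimator

We next make the recovery of $\delta_\nu$ quantitative. Fourier truncation is a standard tool in the location problem [6]. The additional step here is to invert (6).

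**Lemma 5.** *Let $\nu$ be a prior on $\mathcal K$ with a free factor space of dimension $r$. There is a constant $C$ with the following property. If $0<\varepsilon<1/3$, and $\nu'$ is a prior on $\mathcal K$ with at most $r$ factors and $\sup|\phi_\nu-\phi_{\nu'}|\le\varepsilon$, then*
$$\int\|\delta_\nu-\delta_{\nu'}\|\,p_\nu\le C\varepsilon\log^C(1/\varepsilon).$$

*Proof.* Constants may depend on $\nu$, $\mathcal K$ and $\Omega$. Call a quantity *small* if it is at most $C\varepsilon\log^C(1/\varepsilon)$, and call a function small if its supremum norm is. The integral is bounded, so we may assume that $\varepsilon$ is below any fixed positive constant.

Consider functions $f(x)=\int b(T)e^{-x^\top Tx/2}\,d(\nu-\nu')$ with $b$ fixed and bounded on $\mathcal K$. Both $f$ and its inverse Fourier transform $\check f$ have an envelope $Ce^{-|x|^2/C}$. We split integrals at a radius that is a large multiple of $\sqrt{\log(1/\varepsilon)}$. Doing so first in $\sup\|\check f\|\le\int\|f\|$ and then in the integral below gives
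$$\sup\|\nabla f\|+\int(1+|z|^4)\|\check f(z)\|\,dz\le C(\sup\|f\|+\varepsilon)\log^C(1/\varepsilon). \tag{8}$$
The same splitting shows that a small function with such an envelope stays small after multiplication by a fixed polynomial.

Apply (8) to $\phi_\nu-\phi_{\nu'}$. Its gradient is small, as are $\|p_\nu-p_{\nu'}\|_1$ and the differences between the moments of $X$ up to order four. By Lemma 4, $\bar T-\bar T'$ and $\Sigma-\Sigma'$ are small.

Since $\Sigma'$ has rank at most $r$, it has exactly $r$ nonzero eigenvalues, all bounded away from zero. Let $\Pi$ be the orthogonal projection onto $V$. The operator $(I-\Pi)\Sigma'=(I-\Pi)(\Sigma'-\Sigma)$ is small, so $I-\Pi$ has small norm on the range of $\Sigma'$. Thus $(I-\Pi)(T-\bar T)$ is small on the supports of both priors.

Now put
$$f(x)=\int\Pi(T-\bar T)\,e^{-x^\top Tx/2}\,d(\nu-\nu')\in V.$$
By the preceding paragraph, $\mu_\nu-\mu_{\nu'}-f$ is small. By (6), so is $f(x)x$.

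Since $V$ is free, the matrix $[T_1x,\dots,T_rx]$ has an $r\times r$ minor $\Delta(x)$ that is not identically zero. It is homogeneous of degree $r$. By Cramer's rule, $\Delta f$ is small.

To remove $\Delta$, fix $v$ with $\Delta(v)\ne0$. The $r$th difference of $t\mapsto\Delta(x+tv)$ with step $h>0$ equals $r!\,h^r\Delta(v)$. For every $x$, some $j\in\{0,\dots,r\}$ therefore satisfies $|\Delta(x+jhv)|\ge h^r/C$. Comparing $f(x)$ with $f(x+jhv)$ gives
$$\sup\|f\|\le Ch^{-r}\sup\|\Delta f\|+Ch\sup\|\nabla f\|.$$
By (8), we can take $1/h$ to be a constant times a power of $\log(1/\varepsilon)$ so that the last term is at most $(\sup\|f\|+\varepsilon)/2$. Hence $f$ is small, and so is $\mu_\nu-\mu_{\nu'}$.

A final use of (8) shows that $\|\delta_\nu p_\nu-\delta_{\nu'}p_{\nu'}\|_1$ is small. Since $\delta_{\nu'}$ is bounded, the lemma follows from
$$(\delta_\nu-\delta_{\nu'})p_\nu=(\delta_\nu p_\nu-\delta_{\nu'}p_{\nu'})+\delta_{\nu'}(p_{\nu'}-p_\nu).\qquad∎$$

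Following a principle of Donoho [13], we choose the simplest prior that fits the data. For each $j$, fix a weakly dense sequence in the set of priors on $\mathcal K$ with at most $j$ factors. Find the least $j$ whose sequence contains a prior $\nu'$ with
$$\sup_{|x|\le\log n}\Big|\phi_{\nu'}(x)-\frac1n\sum_{i=1}^n\cos\langle x,X_i\rangle\Big|<\varepsilon_n:=\frac{\log n}{\sqrt n}. \tag{9}$$
Let $\widehat\nu_n$ be the first such prior in that sequence, or a fixed prior on $\mathcal K$ if there is no such $j$. This requires no knowledge of $r$, $V$ or the sources.

**Theorem 3.** *For every prior $\nu$ on $\mathcal K$ with a free factor space, there is a constant $C$ such that, for all $n\ge2$,*
$$\mathbb E\|\delta_{\widehat\nu_n}(X)-\delta_\nu(X)\|\le Cn^{-1/2}\log^C(en). \tag{10}$$
*For $d\ge2$, this covers every prior on $\mathcal K$ with at most $B$ factors. In contrast, there are two priors on $\mathcal K$ with $B+1$ factors and a constant $c>0$ such that, for every $n$ and every estimator $\widehat T$, one of them satisfies $\mathbb E\|\widehat T-\delta_\nu(X)\|\ge c$.*

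*Proof.* We first show that $\nu$ itself satisfies (9) with probability $1-O(1/n)$. By Markov's inequality, the difference in (9) has Lipschitz constant at most $n$ with that probability. The ball has an $n^{-2}$-net of $n^{O(D)}$ points. At each point, Hoeffding's inequality bounds the probability of a deviation above $\varepsilon_n/2$ by $2e^{-(\log n)^2/8}$. A union bound gives the claim.

Weak convergence of priors implies locally uniform convergence of $\phi$. On this event, $\widehat\nu_n$ therefore satisfies (9) and has no more factors than $\nu$. It follows that $|\phi_{\widehat\nu_n}-\phi_\nu|\le2\varepsilon_n$ on the ball. For large $n$, the same holds outside it, where both functions are at most $e^{-(\log n)^2/C}$. Lemma 5 and the boundedness of $\mathcal K$ now give (10).

The statement for $B$ factors follows from Theorem 1. For $B+1$ factors, take a subspace $V$ of that dimension that is not free. Let $\nu$ be uniform on a small ball in $T_0+V$, with $T_0$ interior to $\mathcal K$, and take $\nu'$ from Theorem 2(b). The data have the same law under both priors. By the triangle inequality, the two errors sum to at least $\mathbb E\|\delta_\nu(X)-\delta_{\nu'}(X)\|>0$. ∎

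### D. Independent Coefficients

Suppose that the coefficients are known to be independent, as assumed in [1]. The ambiguity then disappears, even with more sources than pixels. The proof uses (2) to reach the functional equation of the Darmois–Skitovich theorem [14].

**Theorem 4.** *Consider two Gaussian models (1), each with independent coefficients and finitely many positive definite source covariances on $\Omega$. If they give the same law of $X$, they give the same law of $T$. They also have the same set of rays $\mathbb R_+S_l$ for which $a_l^2$ is nonconstant.*

*Proof.* Merge proportional sources and add sources with zero weight. The models become $T=\sum_{l=1}^Lb_lS_l$ and $T'=\sum_{l=1}^Lb_l'S_l$, each with independent nonnegative weights, where the $S_l$ are pairwise nonproportional. Put
$$f_l(t)=\log\mathbb E\,e^{-tb_l/2}-\log\mathbb E\,e^{-tb'_l/2}.$$
Equality of characteristic functions gives $\sum_lf_l(x^\top S_lx)=0$.

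Choose nonzero $x_\pm\in W_\pm$ so that $\beta_l=x_+^\top S_lx_+$ and $\gamma_l=x_-^\top S_lx_-$ have distinct ratios $\beta_l/\gamma_l$. A generic choice works. Indeed, if two ratios agreed identically, the two quadratic forms would be proportional on $W_+$ and $W_-$ with the same constant, and hence on $W$ by (2).

Taking $x=\sqrt u\,x_++\sqrt v\,x_-$ gives $\sum_lf_l(\beta_lu+\gamma_lv)=0$ for $u,v>0$. Applying $\prod_{j\ne l}(\gamma_j\partial_u-\beta_j\partial_v)$ shows that $f_l$ is a polynomial on $(0,\infty)$.

If $b\ge0$ has median $M$, then $\frac12e^{-tM/2}\le\mathbb E\,e^{-tb/2}\le1$. So $f_l$ grows at most linearly. Since $f_l(0+)=0$, we get $f_l(t)=-c_lt/2$ for some $c_l$.

Thus $b_l$ has the law of $b'_l+c_l$, and $\sum_lc_lS_l=0$. Both claims follow. ∎

## V. Examples

*Time series and isotropic noise.* Suppose that $R$ is even in each coordinate separately. The column of $T$ indexed by the origin then determines $T$, so these matrices form a free space of dimension $D$. It contains all isotropic autocovariances, and it equals $\mathcal T$ when $d=1$. In these cases, (10) holds with no restriction on the number of factors.

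*Perimeter and area.* Freeness is a Zariski open condition on subspaces of a given dimension. By the previous example, it holds for generic subspaces of dimension at most $D$. For $d\ge2$, the factor space is therefore always free when $r\le B$, generically but not always free when $B<r\le D$, and never free when $r>D$.

*Plane waves.* The threshold is attained by simple sources. Let $d=2$. A Gaussian plane wave of frequency $\xi$ has covariance $T_\xi[i,j]=\cos2\pi\langle\xi,i-j\rangle$. Choose $N_2$ distinct frequencies on each of the segments $\{0\}\times[0,\frac12]$ and $\{\frac12\}\times[0,\frac12]$. Choose $2N_1-3$ more on the line $\xi_2=\frac14$, with distinct $\xi_1\in(-\frac12,\frac12)\setminus\{0\}$. This gives $B+1$ matrices.

These matrices are linearly independent. A relation $\sum c_\xi T_\xi=0$ gives $\sum c_\xi f(\xi)=0$ for every even trigonometric polynomial $f$ of degrees at most $(m_1,m_2)$. First take
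$$f=\sin(2\pi\xi_1)\big(g_{\rm odd}(\xi_1)+g_{\rm even}(\xi_1)\sin2\pi\xi_2\big),$$
where $g=g_{\rm odd}+g_{\rm even}$ is any trigonometric polynomial of degree at most $m_1-1$. By interpolation, the last $2N_1-3$ coefficients vanish. Taking $f=(1\pm\cos2\pi\xi_1)\,h(\cos2\pi\xi_2)$, with $h$ a polynomial of degree at most $m_2$, then removes the others.

Their span is not free. Each $T_\xi$ annihilates every $x$ for which $\sum_ix[i]z^i$ is divisible by $(z_1^2-1)(z_2^2+1)$. These $x$ form a space of dimension $(N_1-2)(N_2-2)=D-B$. All the ranges therefore lie in one space of dimension $B$.

Now add these waves to fixed white noise, with independent weights $a_l^2$ uniform on $[0,1]$. By Theorem 2(b), another joint law of the weights gives the same data distribution and a different posterior mean.

*Smooth spectra.* The failure does not require spectral lines. Let $T_1,\dots,T_{B+1}$ be a basis of a space that is not free, and let $P_l$ be the trigonometric polynomial whose Fourier coefficients are the entries of $T_l$. The spectra $1+\sum_lt_lP_l$ are strictly positive for $t$ in a small simplex around the origin. Take its vertices as source spectra, and take the $a_l^2$ to be the barycentric coordinates of a uniform point. The sources are Gaussian linear fields with smooth spectra, the model has exactly $B+1$ factors, and Theorem 2(b) applies.

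## VI. Conclusion

For Gaussian sources on a rectangular window with $d\ge2$, the perimeter $2N_1+2N_2-4$ is the largest number of factors for which the data always determine the optimal estimator. Up to it, that estimator can be learned at a nearly parametric rate with the window size held fixed. Beyond it, a further assumption is needed, such as isotropy or independence of the coefficients.

The estimator in Section IV is not computationally efficient, and the constant in (10) depends on the window and the prior. Practical algorithms, non-Gaussian sources and windows of other shapes are not treated here.
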